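# A Short Proof for the Closed-Form Benders Cuts of Demand-Driven Metro Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Schettini, Jabali and Malucelli schedule a metro line using a Benders decomposition whose cuts have a closed form. Their main theoretical result is that these cuts are valid, solve the dual sub-problems, are Pareto-optimal, and can be separated without linear programming. We give a short proof that treats all passenger classes at once. Pareto-optimality, originally asserted for all parameter values, can fail for the zero cut, for a single train, and at the end of the planning horizon. We prove it under two conditions: some schedule offers two direct trips within the waiting range of the cut and, for passengers crossing the root station, the cut counts no train arriving after the horizon. With at least two trains these conditions are also necessary, so for such fleets we prove the assertion in every case in which it is true.

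*Keywords:* Metro scheduling, Benders decomposition, Pareto-optimal cuts, Separation

## 1. Introduction

Demand-driven timetabling selects train movements by minimizing passenger waiting times directly, e.g., Barrena et al. (2014). Schettini et al. (2022), henceforth SJM, study a version in which trains may reverse at intermediate stations but must all visit a designated root station. They call it the direct timetabling problem with a root station (DTPR) and solve it by Benders decomposition. Their main theoretical result, spread over their Lemmas 5–11 and Propositions 1–6, concerns two families of closed-form cuts. Its most laborious part is Pareto-optimality, for which they give two arguments by contradiction, with four and five families of test schedules. We know of no other proof.

Similar cuts are classical in location theory. Magnanti & Wong (1981) introduce Pareto-optimality and study explicit cuts for uncapacitated facility location. Cornuéjols et al. (1980) express assignment costs through the number of open sites within each distance. Durán et al. (2021) use that representation to derive and separate closed-form cuts for the $p$-median problem. Pearce & Forbes (2017) prove analytic network design cuts Pareto-optimal by evaluating a competing cut at chosen solutions, and they observe that the trivial cut must be excluded.

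We borrow the cumulative representation from this literature, and the use of test solutions from Pearce & Forbes and SJM. The simplification is that the multipliers of a competing cut never have to be determined: one-sided bounds suffice. A one-train test bounds the multipliers from below, and a single further test bounds the constant from above.

This paper makes three contributions:

1) a single short proof of Pareto-optimality for both cut families, under conditions (A) and (B) of Section 3.2;
2) a proof that these conditions are necessary when there are at least two trains, which shows that SJM's unrestricted statement needs correction;
3) short proofs of validity, optimality and separation, which need neither condition.

Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. The proofs are collected in Appendix A and use no result of SJM.

## 2. The Timetabling Model and Its Decomposition

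We use the model of SJM, in condensed notation.

### 2.1. Train Paths and Schedules

The line has stations $S=\{1,\dots,m\}$, root $r$, directions $\gamma\in\{-1,1\}$, horizon $T=\{1,\dots,h\}$, and $\Psi\ge1$ trains. Let $S_{\gamma,i}=\{d\in S:\gamma(d-i)\ge0\}$, and let $\tau_{i,j}$ be the travel time from $i$ to $j$.

A *path* $(b,\gamma,d,n)$ leaves $r$ at time $b$ in direction $\gamma$, turns at $d\in S_{\gamma,r}$, and ends at $r$ at time $b+n$. As in SJM, $d=r$ is allowed, and we call such a path a *root turn*. The duration $n$ belongs to a set $Q_d$ of $\beta+1$ consecutive integers starting at $\tau_{r,d}+\tau_{d,r}+\rho$. Here $\rho\ge1$ is the turning time and $\beta$ is the idling limit. The start $b$ belongs to $T_e=\{-\bar n,\dots,h\}$, where $\bar n$ is the largest duration.

The binary variable $x^b_{\gamma,d,n}$ selects a path, and it is read as zero if $b\notin T_e$. The set $X$ of *schedules* is defined by

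$$\sum_{b\le0}\sum_{\gamma,d,n}x^b_{\gamma,d,n}\le\Psi,\tag{1}$$

$$\sum_{d,n}x^{s-n}_{-\gamma,d,n}=\sum_{d,n}x^s_{\gamma,d,n}\le1\qquad\forall s\in T,\ \gamma,\tag{2}$$

$$x^b_{\gamma,d,n}+\sum_{d'\in S_{\gamma,d+\gamma}}\ \sum_{n'\in Q_{d'}}x^{e-n'}_{\gamma,d',n'}\le1.\tag{3}$$

Constraint (1) limits the fleet, and constraints (2) balance the trains at the root. Constraints (3) prevent conflicts with idling trains. They are imposed for each path with $b\in T$ and each $e$ in a prescribed subset of $(b,b+n]$, whose exact form will not matter. Note that $0\in X$.

### 2.2. Passenger Groups

A *group* $(i,j,t)$ travels from $i$ to $j$, in direction $v$. The pair $(i,j)$ belongs to $D_c$ if $r$ lies strictly between $i$ and $j$. Otherwise it belongs to $D_f$ if the group moves away from $r$, and to $D_b$ if it moves towards $r$. We call $D_f$ and $D_b$ the *one-leg* cases.

The *equivalent time* $t$ is the group's arrival time in $T$, decreased by $\tau_{r,i}$ in case $D_f$ and increased by $\tau_{i,r}$ otherwise. Thus $t\ge1-\tau_{r,i}$ in case $D_f$, and $t\ge1$ otherwise.

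Each group has its own sub-problem, so we fix one group. Empty groups have no cost and are omitted, and we divide costs and cuts by the size of the group. Waiting times lie in $\Delta=\{0,\dots,g\}$. For each offset $\delta\in\Delta$, define the *counts*

$$u_\delta(x)=\sum_{d\in S_{-v,i}}\sum_{n\in Q_d}x^{t+\delta-n}_{-v,d,n},\qquad w_\delta(x)=\sum_{d\in S_{v,j}}\sum_{n\in Q_d}x^{t+\delta}_{v,d,n}.\tag{4}$$

They count the trains that arrive at $r$ from $i$, and that leave $r$ for $j$, at time $t+\delta$. In case $D_f$ only the second formula applies, and we set $u=w$. In case $D_b$ only the first applies, and we set $w=u$. For $\delta>g$ both counts are zero.

A *trip* is a pair $\delta\le\delta'$ with $u_\delta\ge1$ and $w_{\delta'}\ge1$. Its waiting time is $\delta'$, and it is *direct* if $\delta=\delta'$. Let $W(x)$ be the least waiting time of a trip, and let $p(x)$ be the least $\delta$ with $u_\delta\ge1$. An empty minimum is $\infty$.

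### 2.3. Benders Sub-Problems

In case $D_c$ the sub-problem, with variables indexed by $\delta\le\delta'$ in $\Delta$, is

$$\min\Big\{\sum\delta'y_{\delta\delta'}:\ \sum y_{\delta\delta'}=1,\ \ \sum_{\delta'\ge\delta}y_{\delta\delta'}\le u_\delta,\ \ \sum_{\delta\le\delta'}y_{\delta\delta'}\le w_{\delta'},\ \ y\ge0\Big\}.$$

Its dual maximizes

$$f(x)=\xi-\sum_{\delta\in\Delta}\big(\theta_\delta u_\delta(x)+\phi_\delta w_\delta(x)\big)\tag{5}$$

subject to

$$\theta_\delta+\phi_{\delta'}\ge\xi-\delta'\quad(\delta\le\delta'),\qquad\theta,\phi\ge0.\tag{6}$$

In the one-leg cases the sub-problem is $\min\{\sum\delta y_\delta:\sum y_\delta=1,\ 0\le y_\delta\le w_\delta\}$, and its dual is (5)–(6) with $\theta=0$. SJM also require $\xi\ge0$, which affects none of our arguments.

Each dual feasible solution gives a *Benders cut* $\eta\ge f(x)$, where $\eta$ is the master variable for the group's waiting time. We identify the cut with $f$. For every trip, $f(x)\le\xi-\theta_\delta-\phi_{\delta'}\le\delta'$, and hence

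$$f(x)\le W(x).\tag{7}$$

A cut is *optimal at $x$* if $f(x)$ equals the value of the sub-problem. A cut *dominates* another if it is at least as large on $X$ and larger at some point of $X$. It is *Pareto-optimal* if no Benders cut dominates it (Magnanti & Wong, 1981).

## 3. The Closed-Form Cuts

Fix integers $0\le\mu\le\sigma$. Set $z_\delta=u_\delta$ for $\delta<\mu$ and $z_\delta=w_\delta$ for $\delta\ge\mu$. We say that $z_\delta$ is *counted* and that the other count at offset $\delta$ is *ignored*. With $Z_k=z_0+\dots+z_k$, define

$$C_{\sigma,\mu}(x)=\sigma-\sum_{\delta<\sigma}(\sigma-\delta)z_\delta=\sum_{k=0}^{\sigma-1}(1-Z_k).\tag{8}$$

This is SJM's cut (47) in case $D_c$, and their cut (45) in the one-leg cases. In the latter it does not depend on $\mu$, and we take $\mu=0$ when referring to its multipliers.

The cut has the form (5) with constant $\sigma$. Its multipliers, denoted $\theta^*$ and $\phi^*$, equal $\max(\sigma-\delta,0)$ on $z_\delta$ and zero on the ignored counts.

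### 3.1. Validity and Optimality

The following two statements replace SJM's Lemmas 5–9.

**Lemma 1.** *$C_{\sigma,\mu}$ is a Benders cut. In the one-leg cases, every Benders cut with $\xi=\sigma$ is at most $C_{\sigma,0}$ on $X$.*

**Proposition 1.** *Let $x$ be binary, and write $W=W(x)$ and $p=p(x)$.*

*(a) For every integer $0\le\sigma\le W$ we have $C_{\sigma,\min(p,\sigma)}(x)=\sigma$. In particular, if $W<\infty$, the sub-problem has value $W$ and $C_{W,p}$ is optimal at $x$.*

*(b) If $W<\infty$, then $C_{\sigma,\mu}$ is optimal at $x$ if and only if $\sigma\ge W$, $Z_k=0$ for $k<W$, and $Z_k=1$ for $W\le k<\sigma$. This holds whenever exactly one train is counted at offsets $0,\dots,\sigma$ and its offset is the waiting time of some trip.*

### 3.2. Pareto-Optimality

SJM's Propositions 1 and 2 assert that every cut (8) is Pareto-optimal. Their proofs take for granted that schedules with trains at prescribed times exist. We construct the few schedules that we need.

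**Lemma 2.** *(a) Let $(i,j)\in D_c$, $\delta\in\Delta$ and $t+\delta\le h$. For either of the counts $u_\delta$ and $w_\delta$, some schedule makes that count one and all other counts zero.*

*(b) If $\Psi\ge2$, $g\ge1$ and $t<h$, some schedule has $u_0,w_0,u_1,w_1\ge1$.*

Consider the following conditions on $C_{\sigma,\mu}$.

**(A)** Some schedule offers two direct trips with waiting time at most $\sigma$. Formally, $M(x):=\sum_{\delta\le\sigma}\min(u_\delta,w_\delta)\ge2$ for some $x\in X$.

**(B)** If $(i,j)\in D_c$, then $z_\delta$ vanishes on $X$ whenever $t+\delta>h$.

No path starts after $h$, so (B) only concerns the arrivals $u_\delta$ with $\delta<\mu$.

**Theorem 1.** *If (A) and (B) hold, then $C_{\sigma,\mu}$ is Pareto-optimal. In particular, if $\Psi\ge2$, $g\ge1$ and $t+g\le h$, then every cut (8) with $\sigma\ge1$ is Pareto-optimal.*

The conditions exclude only dominated cuts, except possibly for a single train in case $D_c$.

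**Proposition 2.** *A Pareto-optimal cut $C_{\sigma,\mu}$ satisfies (B). It also satisfies (A) if $\Psi\ge2$ or $(i,j)\in D_f\cup D_b$.*

The unrestricted assertion is indeed false, as three examples show.

1) For $t\in T$, constraints (2) give $w_0\le1$. Thus $C_{1,0}=1-w_0$ dominates $C_{0,0}=0$.
2) For $\Psi=1$, constraints (1) and (2) force the selected paths into one chain of alternating directions. Thus $w_0+w_1\le1$, and $C_{2,0}$ dominates $C_{1,0}$.
3) For $\Psi\ge2$, $(i,j)\in D_c$ and $t\ge h$, condition (A) fails. Thus every cut (8) is dominated.

### 3.3. Separating Violated Cuts

The next statement replaces SJM's Lemmas 10 and 11 and Propositions 3–6.

**Proposition 3.** *Let $x$ be binary, and let $\zeta$ be the least value of $\eta$ allowed at $x$ by $\eta\ge0$ and a finite set of Benders cuts.*

*(a) A further cut is needed, i.e., $\zeta<W(x)$, if and only if $\zeta$ is not an integer, or $w_\zeta=0$, or $p(x)>\zeta$.*

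*(b) If all the cuts in the set have the form (8), then $\zeta$ is an integer. If moreover $\zeta<W(x)$, the cut with $\sigma=\zeta+1$ and $\mu=\min(p(x),\sigma)$ is violated by exactly one.*

*(c) Given the values $\zeta$, the test in (a) and the parameters in (b) can be computed for all groups in $O\big((\beta+|S|)\,|S|\,|T_e|\big)$ operations.*

For $\beta\ge1$ and $|T_e|=O(|T|)$, this is within SJM's bound of $O(\beta|S|^3|T|)$.

## 4. Concluding Remarks

We gave one proof for the closed-form cuts of all three passenger classes of the DTPR. Optimality and separation follow from the two expressions in (8), and Pareto-optimality follows from two one-sided comparisons.

For $\Psi\ge2$, and for one-leg groups with any fleet, conditions (A) and (B) determine exactly which closed-form cuts are Pareto-optimal. We have not classified the cuts with $\Psi=1$ and $(i,j)\in D_c$ that satisfy (B) but not (A). Example 2 shows that the original assertion fails for some of them.

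## Appendix A: Proofs

**Lemma 1** (validity).

PROOF. Let $\delta\le\delta'$. If $\delta<\mu$, then $\theta^*_\delta=\sigma-\delta\ge\sigma-\delta'$. Otherwise $\delta'\ge\mu$ and $\phi^*_{\delta'}\ge\sigma-\delta'$. Thus (6) holds.

In the one-leg cases, (6) with $\xi=\sigma$ and $\theta=0$ says precisely that $\phi\ge\phi^*$, which gives the second claim. ∎

**Proposition 1** (optimality).

PROOF. (a) Let $\mu=\min(p,\sigma)$. For $\delta<\mu$ we have $u_\delta=0$. For $\mu\le\delta<\sigma$ we have $\mu=p$ and $w_\delta=0$, since otherwise $(p,\delta)$ would be a trip with waiting time below $W$. So $z_\delta=0$ for all $\delta<\sigma$, and the cut equals $\sigma$.

If $W<\infty$, a best trip is a primal solution of cost $W$, and $C_{W,p}$ is a dual solution of the same value. Both are therefore optimal.

(b) Let $(\delta,W)$ be a best trip. Either $\delta<\mu$ and $z_\delta\ge1$, or $W\ge\mu$ and $z_W\ge1$. In both cases $Z_W\ge1$.

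Hence the terms $1-Z_k$ in (8) are at most one for $k<W$, and at most zero for $k\ge W$. Their sum equals $W$ exactly when $\sigma\ge W$ and all these bounds are attained, which is the stated criterion.

Finally, suppose the only counted train has offset $k\le\sigma$, and that $k$ is the waiting time of a trip. Then $W\le k$, and $Z_W\ge1$ forces $W=k$. So the criterion holds. ∎

**Lemma 2** (test schedules).

PROOF. A *run* is a two-way infinite sequence of paths with alternating directions, each starting when the previous one ends. Here start times are unrestricted. Take one run or, if $\Psi\ge2$, a run together with its copy delayed by one step. Keep the paths that start no later than $h$ and end no earlier than $1$. We claim that they form a schedule.

Each run has exactly one kept path with $b\le0$, and this path starts in $T_e$. Every arrival during $T$ is matched by a departure, and conversely. Thus (1) and the equation in (2) hold.

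Within a run, paths of the same direction are separated by at least one step. Hence two kept paths of the same direction occupy disjoint intervals $(b,b+n]$, unless one is the delayed copy of the other. A violation of the inequality in (2), or of (3), requires two overlapping paths of the same direction with equal starts, equal ends, or different destinations. A path and its delayed copy are not such a pair, so the claim follows.

Any path, or pair of consecutive paths, can be extended to a run by adding root turns. Root turns contribute to no count.

For (a), extend a path to $i$ ending at $t+\delta$, or a path to $j$ starting at $t+\delta$. This path is kept because $t+\delta\in T$.

For (b), extend a path to $i$ ending at $t$ followed by a path to $j$ starting at $t$, and add the delayed run. In case $D_b$ use only the first path, and in case $D_f$ only the second. These paths and their copies start no later than $t+1\le h$. They end no earlier than $1$, by the lower bounds on $t$ in Section 2.2. So they are kept. ∎

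**Theorem 1** (Pareto-optimality).

PROOF. Let $f$ be a Benders cut with $f\ge C:=C_{\sigma,\mu}$ on $X$. We show that $f\le C$ on $X$. By (6),

$$\theta_\delta+\phi_\delta\ge\xi-\delta\qquad\forall\delta\in\Delta.\tag{9}$$

*Step 1: $\theta\ge\theta^*$ and $\phi\ge\phi^*$.* Only the multiplier of $z_\delta$ with $\delta<\sigma$ needs checking. If $z_\delta$ vanishes on $X$, we may raise this multiplier without affecting (6) or the values of $f$ on $X$.

Otherwise, let $\nu$ be the multiplier of the ignored count at $\delta$. In case $D_c$, use (B) and Lemma 2(a) to choose a schedule $x$ in which this ignored count is one and all other counts are zero. In the one-leg cases, where $\nu=\theta_\delta=0$, choose $x=0$. Then

$$\xi-\nu=f(x)\ge C(x)=\sigma.$$

By (9), the multiplier of $z_\delta$ is at least $\xi-\delta-\nu\ge\sigma-\delta$, as required.

*Step 2: $\varepsilon:=\xi-\sigma\le0$.* We have

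$$f-C=\varepsilon-\sum_{\delta\in\Delta}\big((\theta_\delta-\theta^*_\delta)u_\delta+(\phi_\delta-\phi^*_\delta)w_\delta\big).\tag{10}$$

By Step 1, both coefficients at each offset are nonnegative. For $\delta\le\sigma$ they add up to at least $\varepsilon$, by (9) and $\theta^*_\delta+\phi^*_\delta=\sigma-\delta$. At the schedule $x$ given by (A), it follows that

$$0\le f(x)-C(x)\le\varepsilon\,(1-M(x)).$$

Since $M(x)\ge2$, we obtain $\varepsilon\le0$.

Now (10) gives $f\le C$ on $X$, so $f$ does not dominate $C$. Under the assumptions of the last sentence of the theorem, (A) follows from Lemma 2(b), and (B) is immediate. ∎

**Proposition 2** (necessity).

PROOF. Suppose that (B) fails, and let $\mu'=\max(0,h-t+1)$. Then $w_\delta=0$ for all $\delta\ge\mu'$, while $u_\delta$ does not vanish on $X$ for some $\mu'\le\delta<\mu$. Therefore

$$C_{\sigma,\mu'}-C_{\sigma,\mu}=\sum_{\mu'\le\delta<\mu}(\sigma-\delta)u_\delta$$

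is nonnegative and not identically zero, so $C_{\sigma,\mu}$ is dominated.

Suppose next that (B) holds and (A) fails. By (8), $C_{\sigma+1,\mu}-C_{\sigma,\mu}=1-Z_\sigma$, which equals one at $x=0$. It thus suffices to show that $Z_\sigma\le1$ on $X$.

In the one-leg cases, $Z_\sigma=M\le1$. In case $D_c$ with $\Psi\ge2$, Lemma 2(b) implies that $\sigma=0$, or $g=0$, or $t\ge h$. In each case $Z_\sigma=z_0$, using (B) in the last one. Finally, $z_0\le1$ by (2) if $t\le h$, and $z_0=0$ by (B) if $t>h$. ∎

**Proposition 3** (separation).

PROOF. (a) By (7), $\zeta\le W(x)$. Equality holds exactly when some trip has waiting time $\zeta$. This means that $\zeta$ is an integer, $w_\zeta\ge1$ and $p(x)\le\zeta$.

(b) The cuts (8) take integer values at $x$, so $\zeta$ is an integer. If $\zeta<W(x)$, apply Proposition 1(a) with $\sigma=\zeta+1$.

(c) Read the $O((\beta+1)|S||T_e|)$ entries of $x$ once. For each direction and time, record the farthest destination of a selected path starting then, and of one ending then. Whether a count is positive can now be decided in constant time.

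For each pair $(i,j)$, one backward pass over $O(|T_e|)$ times gives $p(x)$ for all $t$. Each of the $O(|S|^2|T|)$ groups then takes constant time. ∎
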